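\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SM}{\mathfrak{S}_{\mathcal{M}}}
\newcommand{\NN}{\mathfrak{N}(\mathcal{M},\{\mathcal{F}_n\})}

\title{Topological Universal Approximation and a Single Weighted Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the universal approximation theorem of Kouritzin and Richard for topological neural networks, including its description of the uniformity by a metric. The target function is sampled at finitely many inputs, and the samples are averaged with weights that depend on finitely many test functions. The output network then only has to approximate this average. No form of the Stone--Weierstrass theorem and no extension theorem is used. The same argument applies to networks whose inputs are measures.
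\end{abstract}

\section{Introduction}\label{Intro}

Universal approximation theorems now reach far beyond vector inputs.
Cybenko \cite{cybenko} and Hornik \cite{hornik} treated compact subsets of $\R^n$.
Kratsios and Bilokopytov \cite{kratsios} transferred such results to other spaces along injective feature maps.
Cuchiero, Schmocker and Teichmann \cite{cst} handled weighted spaces through a weighted Stone--Weierstrass theorem.
Galimberti \cite{galimberti} considered quasi-Polish inputs, and Ismailov \cite{ismailov} approximated on compact subsets of general topological spaces.
Kouritzin and Richard \cite{KR} (see also \cite{richard}) obtained approximation that is uniform over an entire Tychonoff space, and identified the functions that can be approximated. Our aim is to prove their theorem as directly as we can. It concerns the following notions.

\begin{definition}[Uniform Dense, Uniform Dense on Compacts]\label{def:dense}
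A class $\mathcal A$ of real functions on a set is a \emph{uniform dense subset} of a class $\mathcal B$ if $\mathcal A\subset\mathcal B$ and every member of $\mathcal B$ is a uniform limit of members of $\mathcal A$. A class $\F\subset C(\R^n)$ is \emph{uniform dense on compacts} if its restrictions to $K$ form a uniform dense subset of $C(K)$ whenever $K\subset\R^n$ is compact.
\end{definition}

\begin{definition}[Test Vector, Topological Neural Network]
Let $\M$ be a family of bounded real \emph{test functions} on $X$, and let $\F_n\subset C(\R^n)$ for $n\ge1$. A \emph{test vector} is a map $G=(g_1,\dots,g_n)\colon X\to\R^n$ whose components are distinct members of $\M$. The class $\NN$ of \emph{topological neural networks} consists of all $f\circ G$, where $n\geq 1$, $f\in\F_n$ and $G$ is a test vector of length $n$.
\end{definition}

The proof in \cite{KR} first extends the target to a compactification of $X$, by the extension theorem for uniformly continuous maps into complete spaces. It then applies the Stone--Weierstrass theorem to an algebra of exponentials, and factors each member of that algebra through some $\R^n$. This can be shortened by using polynomials in the test functions, or the lattice of all continuous functions of test vectors. The shortened versions still rest on both the extension theorem and an algebra or lattice form of Stone--Weierstrass.

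The closest older result that we know is due to Hager \cite{hager}. For the weak uniformity generated by a family of real functions, he showed that uniformly continuous functions of finitely many members of the family are dense among all uniformly continuous functions. The density part of the theorem can be deduced from this. Hager allows unbounded families, and his result comes out of an approximation theorem for suprema of countable equiuniform subsets of a vector lattice.

We use none of these results. One finite cover of a compact subset of $\R^n$ and one formula, (\ref{eq:h}) below, take their place. The weights in that formula are classical. They are those of the Schauder projection \cite{LS}, and averages of this type are known in interpolation as Shepard's method \cite{shepard}. Zappala \cite{zappala} uses such weights for universal approximation on compact subsets of locally convex spaces, where they serve to build the finite-dimensional features. Here the features are prescribed and $X$ need not be compact. So we cover the closure of $G(X)$ instead, by balls \emph{centred in $G(X)$ itself}. Our contribution is this way of proving the theorem; neither the theorem nor the weights are new.

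Section \ref{Main} states the theorem and illustrates the idea. Section \ref{Background} unwinds the definition of the uniformity in the statement. Section \ref{Results} contains the proof, followed by a corollary for measures.

\subsection{Notation List}

Input spaces are assumed nonempty, and $G$ denotes a test vector.

\begin{description}
\item[$a\vee b$, $a\wedge b$] The larger and the smaller of $a$ and $b$.
\item[$|z|$] The maximum norm of $z\in\R^n$. Balls are taken in this norm.
\item[$K_G$] The closure of $G(X)$ in $\R^n$. It is closed and bounded, hence compact.
\item[$D(G,\delta)$] The set $\{(x,y)\in X\times X:|G(x)-G(y)|<\delta\}$, for $\delta>0$.
\item[$\bigotimes\M$] The map $x\mapsto(g(x))_{g\in\M}$ from $X$ to $\R^{\M}$.
\item[{$V[s]$, $V\circ V$}] The section $\{t:(s,t)\in V\}$ of a relation $V$, and the composition of $V$ with itself.
\item[$C_B(X)$] The bounded continuous real functions on $X$.
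\item[$C_U(X,\U)$] The real functions that are uniformly continuous for the uniformity $\U$.
\end{description}

\section{Motivation, Main Result and Examples}\label{Main}

The hypotheses and the uniformity are those of \cite{KR}.

\begin{definition}[Separation, Strong Separation]
A family $\M$ of real functions on a topological space $X$ \emph{separates points} (s.p.) if $\bigotimes\M$ is injective. It \emph{strongly separates points} (s.s.p.) if, whenever $O$ is a neighborhood of a point $x$, some $g_1,\dots,g_n\in\M$ satisfy $\inf_{y\notin O}\max_{i\le n}|g_i(y)-g_i(x)|>0$.
\end{definition}

\begin{definition}[The Uniformity $\SM$]\label{def:SM}
Let $\M\subset C_B(X)$ s.p.\ and s.s.p. Take a compactification $S$ of $X$ to which $\bigotimes\M$ extends as a homeomorphism onto the closure of $\bigotimes\M(X)$ in $\R^{\M}$. Then $\SM$ is the restriction to $X$ of the unique uniformity compatible with the topology of $S$.
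\end{definition}

Here is the main theorem of \cite{KR}, in full. Its proof is in Section \ref{Results}.

\begin{theorem}[Kouritzin--Richard]\label{thm:main}
Let $\M\subset C_B(X)$ s.p.\ and s.s.p.\ on a topological space $X$, and let every $\F_n\subset C(\R^n)$ be uniform dense on compacts. The networks $\NN$ then form a uniform dense subset of $C_U(X,\SM)$. When $\M=\{g_i\}_{i=1}^N$ with $N\in\mathbb N\cup\{\infty\}$, the uniformity $\SM$ is generated by the metric
\begin{equation}\label{eq:d}
d(x,y)=\sum_{i=1}^N2^{-i}\bigl(|g_i(x)-g_i(y)|\wedge1\bigr).
\end{equation}
\end{theorem}

The idea is that a uniformly continuous target $\lambda$ is nearly determined by approximate knowledge of one test vector $G$. Since $G(X)$ is bounded, there are finitely many sample inputs $x_j$ such that each $G(x)$ is close to some $G(x_j)$. Every such nearby sample predicts $\lambda(x)$ well, and therefore so does any average of them.

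\begin{example}
Let $X=\R$, $\M=\{\arctan\}$ and $G=\arctan$, so that $K_G=[-\pi/2,\pi/2]$. A proof on the compactification must first show that $\lambda$ has limits at $\pm\infty$. Ours covers the endpoints of $K_G$ by balls centred at interior points, and evaluates $\lambda$ only at finitely many real numbers. $\square$
\end{example}

\begin{example}
Let $\M=\{g_i\}_{i=1}^\infty$ and suppose $|\lambda(x)-\lambda(y)|\le L\,d(x,y)$ with $L>0$. By (\ref{eq:compare}) below, condition (\ref{eq:uc}) holds for $G=(g_1,\dots,g_n)$, any $\delta>0$ and $\epsilon=L(\delta+2^{-n})$. Applying (\ref{eq:error}) and letting $\delta\to0$ shows how many test functions suffice:
\[
\inf_{f\in\F_n}\ \sup_{x\in X}\bigl|\lambda(x)-f(g_1(x),\dots,g_n(x))\bigr|\le L2^{-n}.\quad\square
\]
\end{example}

\section{Background on Uniform Spaces}\label{Background}

Let $\M$ be any nonempty family of bounded real functions on a set $X$. The sets $D(G,\delta)$ are symmetric, contain the diagonal and satisfy $D(G,\delta/2)\circ D(G,\delta/2)\subset D(G,\delta)$. They shrink when $\delta$ decreases or $G$ gains components. Hence they are a base for a uniformity $\U_{\M}$, the \emph{weak uniformity} of $\M$. By definition, $\lambda\in C_U(X,\U_{\M})$ exactly when every $\epsilon>0$ admits $G$ and $\delta>0$ such that, for all $x,y\in X$,
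\begin{equation}\label{eq:uc}
|G(x)-G(y)|<\delta\quad\Longrightarrow\quad|\lambda(x)-\lambda(y)|<\epsilon .
\end{equation}

The next fact is standard (see \cite{willard} for uniform spaces). A reader who accepts that Definition \ref{def:SM} makes sense needs only the first paragraph of the proof.

\begin{proposition}\label{prop:same}
If $\M\subset C_B(X)$ s.p.\ and s.s.p., then $\SM$ is well defined and equals $\U_{\M}$.
\end{proposition}

\begin{proof}
Identify $S$ with the closure of $\bigotimes\M(X)$. The weak uniformity of the coordinate functions on $S$ induces the product topology, so it is the compatible uniformity of $S$. The coordinate functions restrict on $X$ to the members of $\M$. Thus $\SM=\U_{\M}$.

It remains to check the two things that Definition \ref{def:SM} presupposes. First, $S$ exists. The map $\bigotimes\M$ is continuous, it is injective by s.p., and its inverse is continuous by s.s.p. The closure of its range lies in a product of compact intervals, and such a product is compact by Tychonoff's theorem.

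Second, any two compatible uniformities $\U,\V$ on $S$ agree. Given $U\in\U$, take a symmetric $W\in\U$ with $W\circ W\subset U$. For each $s\in S$ take $V_s\in\V$ with $(V_s\circ V_s)[s]\subset W[s]$. By compactness, the neighborhoods $V_s[s]$ with $s$ in some finite set $F$ cover $S$. If $(p,q)\in\bigcap_{s\in F}V_s$, choose $s\in F$ with $p\in V_s[s]$. Then $p,q\in W[s]$, so $(p,q)\in U$. Hence $U\in\V$, and by symmetry $\U=\V$.
\end{proof}

\section{Universal Approximation Results}\label{Results}

We now restate Theorem \ref{thm:main} in terms of $\U_{\M}$. In this form it requires no topology on $X$. The proof uses two facts from elementary analysis: closed bounded subsets of $\R^n$ are compact, and continuous functions on them are uniformly continuous.

\begin{theorem}\label{thm:set}
Let $\M$ be a nonempty family of bounded real functions on a set $X$, and let every $\F_n\subset C(\R^n)$ be uniform dense on compacts. The networks $\NN$ then form a uniform dense subset of $C_U(X,\U_{\M})$. When $\M=\{g_i\}_{i=1}^N$ with $N\in\mathbb N\cup\{\infty\}$, the uniformity $\U_{\M}$ is generated by the pseudometric (\ref{eq:d}).
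\end{theorem}

\begin{proof}
\emph{(1.) Inclusion.} Each $f\in\F_n$ is uniformly continuous on the compact set $K_G$. So for every $\epsilon>0$, the function $\lambda=f\circ G$ satisfies (\ref{eq:uc}) with some $\delta>0$.

\smallskip
\emph{(2.) Density.} Given $\lambda\in C_U(X,\U_{\M})$ and $\epsilon>0$, take $G\colon X\to\R^n$ and $\delta$ as in (\ref{eq:uc}). The open balls of radius $\delta$ centred at points of $G(X)$ cover its closure $K_G$. Finitely many suffice, say those centred at $G(x_1),\dots,G(x_m)$. For $z\in K_G$ put
\begin{equation}\label{eq:h}
w_j(z)=\bigl(\delta-|z-G(x_j)|\bigr)\vee0,
\qquad
h(z)=\frac{\sum_{j=1}^m w_j(z)\,\lambda(x_j)}{\sum_{j=1}^m w_j(z)} .
\end{equation}
The denominator is positive because the balls cover $K_G$, so $h\in C(K_G)$. For $x\in X$, the number $h(G(x))$ is a convex combination of those $\lambda(x_j)$ for which $|G(x)-G(x_j)|<\delta$. By (\ref{eq:uc}), each of these lies within $\epsilon$ of $\lambda(x)$. Hence
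\begin{equation}\label{eq:error}
|\lambda(x)-h(G(x))|<\epsilon\qquad\text{for all }x\in X.
\end{equation}
By hypothesis some $f\in\F_n$ has $\sup_{K_G}|f-h|<\epsilon$. Then $\sup_X|\lambda-f\circ G|<2\epsilon$.

\smallskip
\emph{(3.) The metric.} For finite $n\le N$ let $G_n=(g_1,\dots,g_n)$. Splitting (\ref{eq:d}) after its $n$th term gives
\begin{equation}\label{eq:compare}
2^{-n}\bigl(|G_n(x)-G_n(y)|\wedge1\bigr)\ \le\ d(x,y)\ \le\ |G_n(x)-G_n(y)|+\sum_{i=n+1}^N2^{-i}.
\end{equation}
Given $G$ and $0<\delta\le1$, choose $n$ so that $G_n$ includes every component of $G$ and the last sum is below $\delta$ (take $n=N$ if $N$ is finite). Then
\[
\{d<2^{-n}\delta\}\subset D(G,\delta)\qquad\text{and}\qquad D(G_n,\delta)\subset\{d<2\delta\},
\]
so the two uniformities coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:same} gives $\SM=\U_{\M}$, and $d$ is a metric because $\M$ s.p. Now apply Theorem \ref{thm:set}.
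\end{proof}

\subsection{Spaces of Measures}

The main theorem is now proved, and we close with its consequence for measures. Let $\M^+(E)$ be the nonzero finite Borel measures on a topological space $E$, and fix $g_0\in C_B((0,\infty))$. For $g\in C_B(E)$ and $\M\subset C_B(E)$ write
\[
\gamma(\mu)=g_0(\mu(E)),\qquad
\bar g(\mu)=\frac1{\mu(E)}\int_Eg\,d\mu,\qquad
\mathfrak W[\M]=\{\gamma\}\cup\{\bar g:g\in\M\}.
\]
The \emph{distributional neural networks} $\mathfrak D_{g_0}(\M,\{\mathcal H_n\})$ of \cite{KR} are the maps $f(\gamma,\bar g_2,\dots,\bar g_n)$ with $n\ge1$, $f\in\mathcal H_n$ and $g_2,\dots,g_n\in\M$.

\begin{corollary}\label{cor:measures}
Let $\M_0$ be a uniform dense subset of $\M_1\subset C_B(E)$, and let every $\mathcal H_n\subset C(\R^n)$ be uniform dense on compacts. The networks $\mathfrak D_{g_0}(\M_0,\{\mathcal H_n\})$ then form a uniform dense subset of $C_U(\M^+(E),\U_{\mathfrak W[\M_1]})$.
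\end{corollary}

\begin{proof}
Every member of $\U_{\mathfrak W[\M_1]}$ contains a set $D(G,\delta)$ with $G=(\gamma,\bar g_2,\dots,\bar g_n)$ and $g_i\in\M_1$. Replace each $g_i$ by a member of $\M_0$ within uniform distance $\delta/3$, and call the new vector $G'$. Then $|G-G'|\le\delta/3$ on $\M^+(E)$, so $D(G',\delta/3)\subset D(G,\delta)$. Thus the vector in (\ref{eq:uc}) can always be taken of the form $G'$. Parts (1.) and (2.) of the proof of Theorem \ref{thm:set}, which do not need distinct components, give the result.
\end{proof}

The density assertions of the two distributional theorems of \cite{KR} correspond to the choice $\M_0=\M_1=\M$ and to the choice $\M_0=\NN$, $\M_1=C_U(E,\SM)$. Those theorems carry further hypotheses, under which \cite{KR} deduces from \cite{blount} that $\mathfrak W[\M_1]$ s.p.\ and s.s.p.\ for the weak topology. That fact about weak convergence is what makes $\mathfrak S_{\mathfrak W[\M_1]}$ defined, and Proposition \ref{prop:same} then identifies it with $\U_{\mathfrak W[\M_1]}$. We have not reproved that fact, and neither Theorem \ref{thm:main} nor Corollary \ref{cor:measures} depends on it.

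\end{document}
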